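# The number of local minima of the Single Source Weber Problem with Limited Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Region enumeration algorithms for the Single Source Weber Problem with Limited Distances (SSWPLD) solve one Weber problem for each of the $O(n^2)$ regions induced by $n$ circumferences. We ask how many regions contain their own Weber point or, more precisely, how many strict local minima the objective has. In the worst case there are $\Theta(n^2)$, even with equal weights and equal radii. If the centers are independent and uniform in a fixed convex body, the expected number is $O(n)$ for every choice of weights and radii. When boundary effects are excluded, it is at most $n$, and the constant $1$ is best possible. This sharp bound holds for every $n$. It follows from an identity for planar random walks that expresses the difference from $n$ as a sum of expected squares.

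*Keywords: Weber problem, local minima, random walks.*

## 1 The problem

An instance of the SSWPLD consists of $n$ circumferences in $\Re^2$, with centers $O_i$, radii $r_i>0$ and weights $w_i>0$. The function to be minimized is

$$z(X)=\sum_{i=1}^n w_i\min\{d(O_i,X),r_i\},$$

where $d$ is the Euclidean distance. Circumference $i$ *covers* $X$ if $d(O_i,X)<r_i$, and $Q(X)$ denotes the set of circumferences covering $X$. In each region induced by the circumferences $Q(X)$ is a fixed set $Q$, and $z$ differs by a constant from the convex Weber objective of $Q$.

Drezner et al. [4] solved the problem by computing a Weber point for every region. Aloise et al. [1] and Venkateshan [14] corrected the enumeration for special configurations, and Liu and Jiang [8] applied region enumeration to other truncated convex functions. Righini [12] listed all regions in $O(n^2\log n)$ time. He observed that the main cost is then the quadratic number of Weber problems, and he suggested abandoning a run of the Weber algorithm when its iterate leaves the region under examination.

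This suggestion raises a question: how many runs can end inside their own region? A region contains the unique Weber point of its set $Q$ exactly when it contains a strict local minimum of $z$. Throughout the paper, *local minimum* means strict local minimum, and $L$ denotes their number. To our knowledge, the only bound on $L$ available so far is the quadratic one obtained by counting regions.

Related counts have been studied in other settings. Van Dessel and Glineur [13] discuss sums of minima of convex functions with exponentially many local minima, when the dimension grows. With equal weights and radii, the local minima of $z$ are the modes of a density estimate with a conical kernel. Mammen [9], Konakov and Mammen [7] and Geshkovski et al. [6] obtained asymptotic expected numbers of modes for smooth kernels, by combining the Kac–Rice formula with a Gaussian approximation. Such an approximation is not available for finite $n$ and arbitrary weights. Closer in spirit is the linear bound of Fan and Raichel [5] on the expected size of a multiplicatively weighted Voronoi diagram with uniformly distributed sites.

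**The random model.** Weights and radii are arbitrary and fixed; $\overline r$ and $\underline r$ denote the largest and smallest radius. The centers are independent and uniform in a set $K$ of unit area. This is either a compact convex set of diameter $D$ or the flat torus $\Re^2/\mathbb Z^2$. On the torus we assume $\overline r<1/2$. A point of $K$ is *inner* if its distance from the boundary is at least $\overline r$. On the torus all points are inner.

In Section 2 we compute the density of local minima. In Section 3 we prove that it is at most $n$ at inner points, so that

$$\mathbb E L\le n\quad\text{on the torus.}$$

For equal weights and a fixed common radius, the torus has $n-O(1)$ local minima on average, although it has $\Theta(n^2)$ regions. In Section 4 we include the boundary of a convex set and prove

$$\mathbb E L\le \bigl(1+C\min\{\overline r,D\}\bigr)\,n,$$

where $C$ depends only on $D$. In Section 5 we show that suitably placed centers give $\Omega(n^2)$ local minima with equal weights and radii.

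## 2 The density of local minima

Given a point $X$, let $d_k=d(O_k,X)$ and $u_k=(O_k-X)/d_k$, and let $p_k$ be $u_k$ rotated by $\pi/2$. We call $w_ku_k$ a *step*, and we define

$$T_i=\sum_{k\in Q(X)\setminus\{i\}}w_ku_k,\qquad T_{ij}=\sum_{k\in Q(X)\setminus\{i,j\}}w_ku_k .$$

Note that $T_i$ does not depend on $O_i$, and $T_{ij}$ depends on neither $O_i$ nor $O_j$. On the torus these definitions use the copy of $O_k$ nearest to $X$.

For fixed $X$ and conditionally on $Q(X)$, the directions of the steps are independent and have densities. Hence the length of a sum of two or more steps has no atoms.

**Observation 1** *Almost surely, the local minima are exactly:*

*(i) the centers $X=O_i$ at which $|T_i|<w_i$;*

*(ii) the points $X$ that are not centers, lie on no circumference, and satisfy $\sum_{k\in Q(X)}w_ku_k=0$ with at least two non-parallel steps.*

*Proof.* Almost surely no three centers are collinear and no center lies on a circumference.

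At $O_i$ the smallest directional derivative of $z$ is $w_i-|T_i|$. Almost surely it vanishes only if $T_i$ is a single step of length $w_i$. In that case $z$ is constant along a segment starting at $O_i$. This gives (i).

Now let $X$ not be a center, and put $z_Q(\cdot)=\sum_{k\in Q}w_kd(O_k,\cdot)+\sum_{k\notin Q}w_kr_k$. If $X$ lies on circumference $i$, both $z_{Q(X)}$ and $z_{Q(X)\cup\{i\}}$ bound $z$ from above and equal it at $X$. Their gradients at $X$ differ, so they cannot both vanish, and $X$ is not a local minimum.

If $X$ lies on no circumference, the gradient of $z$ is $-\sum_{k\in Q(X)}w_ku_k$ and the Hessian is

$$H=\sum_{k\in Q(X)}\frac{w_k}{d_k}\,p_kp_k^{\top}.$$

It is positive definite when two steps are non-parallel. If all steps are parallel and their sum is zero, then $Q(X)$ is empty or consists of two circumferences of equal weight. In both cases $z$ is constant along a segment through $X$. $\square$

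In particular, almost surely all local minima lie in the interior of $K$. The proof also shows what strictness excludes: uncovered points, where $z$ is maximal, and flat segments between two centers of equal weight.

For a unit vector $u$, let $\ell_i(u)$ be the length of the part of the segment from $X$ to $X+r_iu$ that lies in $K$. Let $\Gamma_{ij}$ be the set of pairs $(u,v)$ of non-parallel unit vectors such that

$$w_iu+w_jv+T_{ij}=0.$$

If $w_i$, $w_j$ and $|T_{ij}|$ are the sides of a non-degenerate triangle, let $s_{ij}$ be the sine of the angle between the first two sides. Then $\Gamma_{ij}$ has two elements, both with $|u\times v|=s_{ij}$, where $\times$ denotes the determinant. Otherwise $\Gamma_{ij}$ is empty and we put $s_{ij}=0$.

The next lemma is a formula of Kac–Rice type [2]. We prove it directly, because the gradient of $z$ is discontinuous and need not have a density.

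**Lemma 1** *The expected number of local minima in a Borel set $B\subseteq K$ is $\int_B\lambda(X)\,dX$, where*

$$\lambda(X)=\sum_i\mathbb P(|T_i|<w_i)+\sum_{i<j}\mathbb E\sum_{(u,v)\in\Gamma_{ij}}\ell_i(u)\,\ell_j(v)\,|u\times v|.\tag{1}$$

*Proof.* The first sum counts minima of type (i), by conditioning on $O_i=X$.

At a minimum of type (ii), the Cauchy–Binet formula gives

$$\det H=\sum_{\substack{i<j\\ i,j\in Q(X)}}h_{ij},\qquad h_{ij}=\frac{w_iw_j}{d_id_j}\,|u_i\times u_j|^2 .$$

Assign to the pair $(i,j)$ the share $h_{ij}/\det H$ of this minimum. The shares add up to one, so it suffices to compute the expected total share of each pair.

Fix all centers except $O_i$ and $O_j$. Consider the triples $(X,O_i,O_j)$ in which $X$ is a minimum giving a positive share to $(i,j)$. They are parametrized by

$$O_i=X+d_iu,\qquad O_j=X+d_jv,$$

with $(u,v)\in\Gamma_{ij}$, $0<d_i<\ell_i(u)$ and $0<d_j<\ell_j(v)$. Here $X$ ranges over the open set of interior points that avoid the fixed centers and circumferences and have $\Gamma_{ij}\ne\emptyset$. On this set the two elements of $\Gamma_{ij}$, distinguished by the sign of $u\times v$, are smooth functions of $X$.

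We compute the Jacobian of $(X,d_i,d_j)\mapsto(O_i,O_j)$ on either branch. The derivatives with respect to $d_i$ and $d_j$ are the orthonormal vectors $(u,0)$ and $(0,v)$. Hence the Jacobian is that of the linear map $dX\mapsto(y_i,y_j)$, where $y_i=p_i\cdot dO_i$ and $y_j=p_j\cdot dO_j$. Differentiating $\sum_k w_ku_k=0$ gives

$$\frac{w_i}{d_i}\,y_i\,p_i+\frac{w_j}{d_j}\,y_j\,p_j=H\,dX .$$

The absolute value of the Jacobian is therefore $|u\times v|\det H/h_{ij}$, and its product with the share is $|u\times v|$.

By the area formula, the integral of the total share over $(O_i,O_j)\in K^2$ equals the integral of $|u\times v|$ over the parameters. Integrating over $d_i$ and $d_j$, and then over the other centers, gives (1). $\square$

## 3 A sharp bound

### 3.1 An identity for random walks

In this subsection $u_1,\dots,u_m$ are independent uniform unit vectors. The quantities $T_i$, $T_{ij}$ and $s_{ij}$ are defined as above from the steps $w_1u_1,\dots,w_mu_m$. Let $\mathcal E_k$ be the event $|T_k|\le w_k$.

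For equal lengths the following lemma is Rayleigh's theorem on random flights. The argument is due to Bernardi [3], and we include it for completeness.

**Lemma 2** *If $m\ge3$, or if $m=2$ and $w_1\neq w_2$, then $\sum_k\mathbb P(\mathcal E_k)=1$.*

*Proof.* The case $m=2$ is immediate. Let $m\ge3$ and $R=|w_1u_1+w_2u_2|$, and condition on $|T_{12}|$.

If $w_1,w_2,|T_{12}|$ form a non-degenerate triangle, the probabilities of $\mathcal E_1$, $\mathcal E_2$ and $\{R<|T_{12}|\}$ are its three angles divided by $\pi$. Otherwise one of them is $1$ and the others are $0$. Hence $\mathbb P(\mathcal E_1)+\mathbb P(\mathcal E_2)=\mathbb P(|T_{12}|\le R)$.

Conditionally on $R$, the first two steps form a single step of length $R$ with uniform direction. The induction hypothesis applies for almost every $R$ and completes the proof. $\square$

The main tool of the paper is the following identity.

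**Lemma 3** *For all $m\ge1$ and all real $a_1,\dots,a_m$,*

$$\sum_i a_i^2\,\mathbb P(|T_i|<w_i)+\frac1\pi\sum_{i\ne j}a_ia_j\,\mathbb E s_{ij}
=\sum_i a_i^2-\sum_k\mathbb E\Bigl[\Bigl|\sum_{j\ne k}a_ju_j\Bigr|^2\mathbf 1_{\mathcal E_k}\Bigr].$$

*Proof.* For $m=1$ both sides equal $a_1^2$. For $m=2$ both equal $a_1^2\mathbf 1_{\{w_2<w_1\}}+a_2^2\mathbf 1_{\{w_1<w_2\}}$.

Let $m\ge3$, so that $|T_k|=w_k$ has probability zero. The coefficient of $a_i^2$ on the right is $1-\sum_{k\ne i}\mathbb P(\mathcal E_k)$, which equals $\mathbb P(\mathcal E_i)$ by Lemma 2. For the mixed terms, let $\theta$ be the angle from $u_j$ to $u_i$. We must prove

$$\sum_{k\ne i,j}\mathbb E[\cos\theta\;\mathbf 1_{\mathcal E_k}]=-\frac1\pi\,\mathbb E s_{ij}.\tag{2}$$

Conditionally on $\theta$, steps $i$ and $j$ form a single step of length $R=|w_iu_i+w_ju_j|$ with uniform direction. Lemma 2, applied to the resulting $m-1$ steps, gives for almost every $\theta$

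$$\sum_{k\ne i,j}\mathbb P(\mathcal E_k\mid\theta)=\mathbb P(R<|T_{ij}|\mid\theta).$$

So the left side of (2) is $\mathbb E[\cos\theta\;\mathbf 1_{\{R<|T_{ij}|\}}]$.

Now condition on $T_{ij}$ instead. If $w_i,w_j,|T_{ij}|$ do not form a non-degenerate triangle, the indicator is almost surely constant and the expectation is $0$. Otherwise let $\gamma$ be the angle between the sides $w_i$ and $w_j$. Then $R<|T_{ij}|$ exactly when $\pi-\gamma<\theta<\pi+\gamma$, and the expectation is

$$\frac1{2\pi}\int_{\pi-\gamma}^{\pi+\gamma}\cos\theta\,d\theta=-\frac{\sin\gamma}{\pi}.$$

This proves (2). $\square$

### 3.2 The expected number of local minima

**Theorem 1** *For all weights and radii, at every inner point $X$,*

$$\lambda(X)=n-\frac1\pi\,\mathbb E\sum_{k\in Q(X)}\Bigl|\sum_{j\in Q(X)\setminus\{k\}}\frac{u_j}{r_j}\Bigr|^2\mathbf 1_{\{|T_k|\le w_k\}} .\tag{3}$$

*In particular $\lambda(X)\le n$, and $\mathbb EL\le n$ on the torus.*

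*Proof.* At an inner point $\ell_i\equiv r_i$, so (1) becomes

$$\lambda(X)=\sum_i\mathbb P(|T_i|<w_i)+\sum_{i\ne j}r_ir_j\,\mathbb E s_{ij}.\tag{4}$$

The events $i\in Q=Q(X)$ are independent and have probabilities $\pi r_i^2$. Moreover, $T_i$ is independent of $O_i$, and $s_{ij}$ is independent of $(O_i,O_j)$. With $a_i=1/r_i$ we can therefore rewrite (4) as

$$\lambda(X)=\frac1\pi\,\mathbb E\Bigl[\sum_{i\in Q}a_i^2\,\mathbf 1_{\{|T_i|<w_i\}}+\frac1\pi\sum_{\substack{i\ne j\\ i,j\in Q}}a_ia_j\,s_{ij}\Bigr].$$

Conditionally on $Q$, the directions of the steps are independent and uniform, so Lemma 3 applies. Finally, $\mathbb E\sum_{i\in Q}a_i^2=\pi n$. $\square$

### 3.3 Tightness

The product $w_ir_i$ is the largest cost that circumference $i$ can contribute. When the circumferences overlap heavily and these products are equal, the bound is almost attained.

**Theorem 2** *Let $X$ be an inner point.*

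*(a) If all products $w_ir_i$ are equal, then $n-2/(\pi\underline r^2)\le\lambda(X)\le n$.*

*(b) Consider a sequence of instances in which $\max_iw_i/\min_iw_i$ and $\overline r/\underline r$ are bounded and $n\underline r^2\to\infty$. Then*

$$\lambda(X)=(1+o(1))\,\frac{\bigl(\sum_iw_ir_i\bigr)^2}{\sum_i(w_ir_i)^2}.$$

*Proof.* (a) Let $w_jr_j=b$ for all $j$. The vector in (3) is $T_k/b$, and its length is at most $1/r_k$ when $|T_k|\le w_k$. Conditionally on a non-empty $Q$, the probabilities of these events add up to $1$, except for two steps of equal length, where they add up to $2$.

(b) Scale the weights so that the smallest is $1$, and put $\sigma^2=\pi\sum_kw_k^2r_k^2$, which tends to infinity. For $i\ne j$, the variable $V=\sum_{k\in Q\setminus\{i,j\}}w_k^2$ has mean $\sigma^2-O(1)$. By Chernoff's bound, $|V-\sigma^2|\le\sigma^{3/2}$ except with probability $o(\sigma^{-2})$.

Condition on a set $Q$ with this property. By the local central limit theorem, $T_{ij}$ has density $(1+o(1))/(\pi\sigma^2)$, uniformly on bounded sets. (This follows by Fourier inversion and dominated convergence, using estimate (6) below for uniform directions.)

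As a function of $T_{ij}\in\Re^2$, the quantity $s_{ij}$ has bounded support and integral

$$2\pi w_iw_j\int_0^\pi\sin^2\gamma\,d\gamma=\pi^2w_iw_j .$$

Thus $\mathbb Es_{ij}=(1+o(1))\pi w_iw_j/\sigma^2$, uniformly in $i$ and $j$. In the same way $\mathbb P(|T_i|<w_i)=o(1)$. Substituting in (4) proves the claim, since the ratio in the statement is $\Theta(n)$. $\square$

## 4 The effect of the boundary

Near the boundary of $K$ the directions of the steps are not uniform, and Lemma 3 does not apply. A linear bound still holds for all weights and radii.

**Theorem 3** *Let $K$ be a compact convex set of unit area and diameter $D$. There is a constant $C$, depending only on $D$, such that for all weights and radii*

$$\mathbb EL\le\bigl(1+C\min\{\overline r,D\}\bigr)\,n .$$

The proof has three steps. Replacing a radius larger than $D$ by $D$ does not change $z$ on $K$, so we assume $\overline r\le D$. The letters $c$ and $C$ denote positive constants depending only on $D$. Fix $X\in K$ at distance $\rho>0$ from the boundary.

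### 4.1 Step 1: Distribution of the directions

Let $K_k$ be the intersection of $K$ with the disc of center $X$ and radius $r_k$. Its area is $q_k=\mathbb P(k\in Q)$. Since $K_k$ contains the image of $K$ under the homothety of center $X$ and ratio $r_k/D$,

$$r_k^2/D^2\le q_k\le\pi r_k^2 .$$

We identify a unit vector with its angle $\theta$. Then $\ell_k(\theta)$ is the radial function of the convex set $K_k$, and it is Lipschitz. Given $k\in Q$, the angle $\theta_k$ of $u_k$ has density $g_k=\ell_k^2/(2q_k)$.

The integral $\int|\ell_k'|$ is at most the perimeter of $K_k$, hence at most $2\pi r_k$. Therefore $g_k\le D^2/2$ and $\int|g_k'|\le2\pi D^2$.

If $\rho\ge r_k$, then $\ell_k'=0$. Otherwise each tangent line of $K_k$ is at distance at least $\rho$ from $X$. This distance is $\ell_k^2/(\ell_k^2+\ell_k'^2)^{1/2}$, so $|\ell_k'|\le\ell_k^2/\rho$. In both cases

$$\int_0^{2\pi}(\ell_k'/\ell_k)^2\,d\theta\le2\pi\overline r/\rho.\tag{5}$$

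We also need a bound on the characteristic function $\varphi_k$ of $u_k$, given $k\in Q$:

$$|\varphi_k(\eta)|\le(1+c|\eta|^2)^{-1/4}\qquad\forall\,\eta\in\Re^2.\tag{6}$$

By van der Corput's lemma, the integral of $\exp(\mathrm i|\eta|\cos\theta)$ over any arc is $O(|\eta|^{-1/2})$. Integration by parts against $g_k$ gives $|\varphi_k(\eta)|\le C|\eta|^{-1/2}$. This proves (6) for $|\eta|$ larger than a constant.

For the remaining $\eta\neq0$, write $1-|\varphi_k(\eta)|^2=\mathbb E[1-\cos(|\eta|t)]$. Here $t\in[-2,2]$ is the component along $\eta$ of the difference of two independent copies of $u_k$. Since $g_k$ is bounded, $t$ lies in any interval of length $2\varepsilon$ with probability at most $C\sqrt\varepsilon$. For a small constant $\varepsilon$, it is therefore at distance at least $\varepsilon$ from all multiples of $2\pi/|\eta|$ with probability at least $1/2$. Hence $1-|\varphi_k(\eta)|^2\ge c|\eta|^2$, which completes the proof of (6).

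### 4.2 Step 2: Light and heavy circumferences

Condition on $Q$. Put $b_k=\ell_k/r_k\le1$ and, for distinct $i,j\in Q$,

$$m_{ij}=\mathbb E\Bigl[\sum_{(u,v)\in\Gamma_{ij}}b_i(u)\,b_j(v)\,|u\times v|\;\Big|\;Q\Bigr].$$

**Lemma 4** *For every non-negative vector $a=(a_i)_{i\in Q}$, with Euclidean norm $|a|$,*

$$\sum_{i<j}a_ia_jm_{ij}\le C\sqrt{1+\overline r/\rho}\;|a|^2 .$$

*Proof.* Since $m_{ij}\le2$, we may assume $|Q|>8$. Choose $\tau>0$ so that the numbers $\beta_k=\min\{1,w_k^2/\tau^2\}$, $k\in Q$, add up to $8$. Call $k$ *heavy* if $w_k>\tau$ and *light* otherwise. There are at most eight heavy indices.

**Pairs of light indices.** By (6) and the inequality $1+\beta t\ge(1+t)^\beta$ for $0\le\beta\le1$, the characteristic function of $T_{ij}$ has modulus at most

$$\prod_{k\in Q\setminus\{i,j\}}(1+c\tau^2|\eta|^2)^{-\beta_k/4}\le(1+c\tau^2|\eta|^2)^{-3/2}.$$

So $T_{ij}$ has a density bounded by $C/\tau^2$. The set $\Gamma_{ij}$ is non-empty only if $T_{ij}$ lies in an annulus of area $4\pi w_iw_j$. Hence $m_{ij}\le Cw_iw_j/\tau^2$. By the Cauchy–Schwarz inequality, the light pairs contribute at most $C(\sum_k a_k\sqrt{\beta_k})^2\le8C|a|^2$.

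**Pairs with a heavy index.** It suffices to prove that, for each fixed $i$,

$$\sum_{j\ne i}a_jm_{ij}\le2\pi\sqrt{1+\overline r/\rho}\;|a|.\tag{7}$$

We use a continuous version of the standard orthogonality bound for the influences of a threshold function. Let $F(t)=t/|t|$ if $|t|>w_i$, and $F(t)=0$ otherwise. Fix $j$ and $T_{ij}$, and put

$$t(\theta)=T_{ij}+w_j(\cos\theta,\sin\theta),\qquad p(\theta)=(-\sin\theta,\cos\theta).$$

Almost surely the circle described by $t(\theta)$ is not tangent to the circle $|t|=w_i$.

Where $F(t(\theta))$ is smooth, its derivative has non-negative scalar product with $p(\theta)$, because the Jacobian matrix of $F$ is positive semidefinite. Its jumps correspond to the pairs $(u,v)\in\Gamma_{ij}$, through $u=-t(\theta)/w_i$ and $v=(\cos\theta,\sin\theta)$. Whether $t(\theta)$ enters or leaves the disc, the scalar product of the jump with $p(\theta)$ is $|u\times v|$. Therefore

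$$\sum_{(u,v)\in\Gamma_{ij}}b_j(v)\,|u\times v|\le\int b_j\,p\cdot dF(t(\theta))=-\int_0^{2\pi}(b_jp)'\cdot F(t(\theta))\,d\theta .$$

Let $Z_j=(b_jp)'(\theta_j)/g_j(\theta_j)$. Since $t(\theta_j)=T_i$ and $b_i\le1$, taking expectations gives

$$m_{ij}\le-\mathbb E[Z_j\cdot F(T_i)].$$

The vectors $Z_j$ are independent and have mean zero. By (5),

$$\mathbb E|Z_j|^2=\frac{2q_j}{r_j^2}\int_0^{2\pi}\bigl(1+(\ell_j'/\ell_j)^2\bigr)\,d\theta\le4\pi^2(1+\overline r/\rho).$$

The vector $F(T_i)$ is the same for all $j$ and has length at most $1$. Hence

$$\sum_{j\ne i}a_jm_{ij}\le\mathbb E\Bigl|\sum_{j\ne i}a_jZ_j\Bigr|\le\Bigl(\sum_{j\ne i}a_j^2\,\mathbb E|Z_j|^2\Bigr)^{1/2},$$

which proves (7). $\square$

### 4.3 Step 3: Integration

*Proof of Theorem 3.* Let $a_i=1/r_i$. Since $T_{ij}$ is independent of $(O_i,O_j)$, the term of the pair $(i,j)$ in (1) equals

$$\frac{r_ir_j}{q_iq_j}\,\mathbb E[m_{ij}\mathbf 1_{\{i,j\in Q\}}]\le D^4a_ia_j\,\mathbb E[m_{ij}\mathbf 1_{\{i,j\in Q\}}].$$

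The first sum in (1) is at most $n$, and $\mathbb E\sum_{i\in Q}a_i^2\le\pi n$. Thus Lemma 4 gives $\lambda(X)\le Cn\sqrt{\overline r/\rho}$ whenever $\rho<\overline r$.

The points of $K$ within distance $t$ of the boundary have area at most $t$ times the perimeter, hence at most $\pi Dt$. So the points that are not inner contribute at most

$$Cn\,\pi D\int_0^{\overline r}\sqrt{\overline r/t}\;dt=2\pi DC\,\overline r\,n .$$

The inner points contribute at most $n$, by Theorem 1. $\square$

Combining this with Theorem 2(a) gives the following.

**Corollary 1** *In a fixed convex set $K$, with equal weights and a common radius $r$ such that $r\to0$ and $nr^2\to\infty$, we have $\mathbb EL=(1+o(1))\,n$.*

## 5 The worst case

By convexity each region contains at most one local minimum. As in the proof of Observation 1, a local minimum on a circumference must be a center. Hence $L=O(n^2)$ for every instance.

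**Theorem 4** *There is a constant $c>0$ such that, for every sufficiently large $n$, some planar instance with $n$ distinct centers, unit weights and equal radii has at least $cn^2$ local minima.*

The construction superimposes a grid of almost straight arcs on a Weber objective that is almost quadratic. Crossing an arc changes the gradient by a unit vector, so we need an approximation whose gradient error does not grow with $n$.

**Lemma 5** *There is a constant $C_0$ with the following property. For every $N\geq 2$ there are $4N$ points, not all collinear, whose sum of distances $G$ satisfies $|\nabla G(X)-\pi NX|\le C_0$ at every other point $X$ with $|X|\le1/2$.*

*Proof.* Let $\mu$ be the projection onto $\Re^2$ of the uniform probability measure on the unit sphere of $\Re^3$. By Archimedes' theorem, its projection onto any line through the origin is uniform on $[-1,1]$. The length of a planar vector is $\pi/2$ times the average length of its projections. So, for $|X|\le1$,

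$$\int d(P,X)\,d\mu(P)=\frac\pi4\Bigl(1+\frac{|X|^2}2\Bigr),$$

and the gradient of this function is $\pi X/4$.

The sphere can be partitioned into $N$ parts of equal area and diameter at most $\delta=C_1/\sqrt N$, with $C_1$ an absolute constant [11]. Projecting the parts, we write $N\mu$ as a sum of $N$ probability measures, each with support of diameter at most $\delta$.

Let $\nu$ be one of them. Let $P_\nu$ be its mean, and let $\kappa_1,\kappa_2>0$ be the eigenvalues of its covariance matrix, with orthonormal eigenvectors $e_1,e_2$. Choose the four points

$$P_\nu\pm\sqrt{2\kappa_1}\,e_1,\qquad P_\nu\pm\sqrt{2\kappa_2}\,e_2 .$$

They are not collinear, they lie within $2\delta$ of $P_\nu$, and they have the same mean and covariance as $\nu$.

Compare the sum of $f(P)=(X-P)/|X-P|$ over these points with $4\int f\,d\nu$. The difference always has length at most $8$. If $s=d(P_\nu,X)\ge4\delta$, it is $O(\delta^3/s^3)$, because the terms of degree at most two in the Taylor expansion of $f$ cancel.

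For $|X|\le1/2$, a disc of center $X$ and radius $s$ has $\mu$-measure $O(s^2)$. Hence, for $s\ge\delta$, only $O(s^2/\delta^2)$ means lie within distance $s$ of $X$. Summing over dyadic ranges of $s$, the total error is $O(\sum_{t\ge0}2^{2t}2^{-3t})=O(1)$. $\square$

*Proof of Theorem 4.* Fix an integer $k>3(C_0+1)$, and let

$$N=\lfloor n/6\rfloor,\qquad h=\frac{k}{\pi N},\qquad M=\Bigl\lfloor \frac1{4h}\Bigr\rfloor .$$

All circumferences have unit weight and a large radius $R$. Take as centers the $4N$ points of Lemma 5. For each $t=1,\dots,M$, add $k$ centers at $(R+(t-\frac12)h,\,0)$ and $k$ centers at $(0,\,R+(t-\frac12)h)$. This uses $4N+2kM<6N$ centers. Place the remaining ones so far away that they cover no point of the unit disc.

For $0\le s,t\le M$, let $\Delta_{st}$ be the closed disc of center $X_{st}=(sh,th)$ and radius $h/3$. These discs are disjoint, and for large $n$ they lie in $|X|\le1/2$.

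If $R$ is large enough, $\Delta_{st}$ meets no circumference. It is covered by the first $4N$ circumferences, by exactly $ks$ of those added on the horizontal axis, and by exactly $kt$ of those added on the vertical axis. As $R\to\infty$, the gradient of the last two groups tends to $-k(s,t)=-\pi NX_{st}$, uniformly on $\Delta_{st}$. So for large $R$,

$$|\nabla z(X)-\pi N(X-X_{st})|\le C_0+1$$

at all but finitely many points of $\Delta_{st}$.

Since $\pi Nh/3=k/3>C_0+1$, the function $z$ increases radially near the boundary of $\Delta_{st}$. Its minimum over the disc is therefore interior. The first $4N$ centers are not collinear, so $z$ is strictly convex on the disc and this minimum is strict.

We obtain $(M+1)^2\ge(\pi N/4k)^2$ local minima. They persist under small perturbations of the centers, which can thus be made distinct. $\square$

## 6 Conclusions

A constant fraction of the $\Theta(n^2)$ regions of an SSWPLD instance can contain their own Weber point, even with equal weights and radii. With independent uniform centers, no choice of weights and radii produces this behavior on average. Away from the boundary the expected number of local minima is at most one per circumference, however much the circumferences overlap.

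Two questions remain open.

**Recognizing the useful regions.** Our theorems count local minima and do not by themselves improve a running time. They show that an exact test for regions containing a local minimum would leave $O(n)$ Weber problems on average, apart from the flat segments noted after Observation 1. It would be useful to have a cheap test that achieves the same order within the traversal of [12], or within algorithms for the problems with cutoff studied in [10].

**The boundary term.** We do not know whether the additional term in Theorem 3 is necessary, that is, whether $\mathbb EL\le n$ holds in every convex set.

## Appendix A Two examples

Both examples are on the torus.

### A.1 Example 1

Let $n=2$ and $w_1>w_2$. Almost surely $O_1$ is a local minimum, $O_2$ is one exactly when circumference $1$ does not cover it, and there are no others. Hence $\mathbb EL=2-\pi r_1^2$.

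In (3), the only non-zero term has $Q=\{1,2\}$ and $k=1$. It occurs with probability $\pi^2r_1^2r_2^2$ and has value $1/r_2^2$. The formula gives $2-\pi r_1^2$ as well.

### A.2 Example 2

Let $n=3$, with unit weights and a common radius $r$, and put $q=\pi r^2$. For three unit steps and $a=(1,1,1)$, every $s_{ij}$ equals $\sqrt3/2$. So the left side of Lemma 3 is $1+3\sqrt3/\pi$. The right side is

$$3-\frac3\pi\int_0^{\pi/3}(2-2\cos\theta)\,d\theta=1+\frac{3\sqrt3}\pi .$$

Formula (4) gives

$$\mathbb EL=3(1-q)^2+q^2+\frac{3\sqrt3}{\pi}\,q^2 .$$

The first term counts centers covered by no other circumference. The second counts centers covered by both other circumferences, whose centers they see at an angle larger than $2\pi/3$. The third counts interior Fermat points covered by all three circumferences.
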